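# BOUNDED SIGN COMPLEXITY BREAKS THE QUADRATIC HORIZON: FORECASTING BEST-OF-N WITH A SHARED CALIBRATION PROFILE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the worst case, the first $K$ values of a Best-of-N curve determine it only up to $N$ of order $K^2$. An evaluation with $K$ labeled candidates per task records much more than these averages. We study this extra information when tasks share one calibration profile but have arbitrary, unknown score distributions. Without a shape restriction it has no worst-case value: the whole pool law leaves exactly the same ambiguity as the $K$ averages. Among profiles whose derivative changes sign at most $r$ times, however, the pool law determines the curve with vanishing error up to $N=K^{2+c_r}$, where $c_r>0$. The averages cannot do this even for monotone profiles. The gain is at most polynomial, since two sign changes suffice to hide a recovery at breadth $O(K^4)$ completely. With $m$ tasks and $d=\min\{K,\log m\}\to\infty$, the minimax horizon has order $Kd$ for unrestricted profiles. Under bounded sign complexity it lies between $Kd^{1+c_r/2}$ and order $Kd^3$. The exact exponent remains open.

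## 1 INTRODUCTION

Best-of-N returns the highest-scoring of $N$ sampled candidates. Anonymous (2027) shows that its utility $J_N$ can fall and then recover, and that the sign changes of a calibration profile's derivative bound the number of reversals. The recovery tests in that work need either population score ranks or pools as large as the target breadth. An evaluator often has neither. The available data are $K$ scored and labeled candidates on each of $m$ tasks, and the question concerns $N\gg K$.

If the data are reduced to $J_1,\dots,J_K$, the limit is known: these values constrain $J_N$ only up to order $K^2$ (Fitas, 2026). But a pool has $2^K$ possible label patterns, and their probabilities are nonlinear in the profile. We ask whether these patterns reveal more, and whether the structure that limits reversals also makes them easier to foresee. To separate this question from variation in task difficulty, we assume that all tasks share one profile in rank space.

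**Contributions.**

1. **Exact ambiguity of labeled pools.** For all $N>K$, we compute the largest gap in $J_N$ between two profiles with the same pool law (Theorem 3.1).
2. **A superquadratic horizon.** Our main result is that any fixed bound on sign complexity extends the horizon by a power of $K$ (Theorem 4.1). This requires the joint law of the labels (Proposition 4.2).
3. **Undetectable recovery.** We construct two profiles, each with two derivative sign changes, whose pool laws coincide. Both curves decline after $N=2$. One never regains its peak, and the other exceeds it by $0.35$ at breadth $O(K^4)$ (Theorem 4.3).
4. **Finite samples.** We derive corresponding minimax bounds. The lower bounds cover audits that use raw scores (Theorem 5.1).

## 2 Model and Pool Geometry

Given a task $z$, candidates are i.i.d., with score $S$ and utility $U\in\{0,1\}$. The score CDF $F_z$ is continuous, unknown, and otherwise arbitrary. With $X=F_z(S)$, we assume a *shared profile*: $\mathbb E[U\mid X=x,Z=z]=\psi(x)$ for every task. The rank transform of Anonymous (2027) gives

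$$J_N(\psi)=N\int_0^1\psi(x)x^{N-1}\,dx,$$

which we also use for real $N\ge1$.

Let $\Psi_{\rm all}$ contain all measurable profiles with values in $[0,1]$. Let $\Psi_r$ contain those of bounded variation with $\operatorname{osc}(d\psi)\le r$, meaning that the measure $d\psi$ has at most $r$ ordered sign changes. Such a profile is monotone between at most $r$ cut points. In particular, $\Psi_0$ consists of the monotone profiles.

The *word* of a pool lists its $K$ labels in decreasing score order. Write $P_{\psi,K}$ for its law. We measure rank from the top and set

$$g(y)=\psi(1-y),\qquad G(y)=\int_0^y g.$$

Then

$$P_{\psi,K}(w)=K!\int_{0<y_1<\dots<y_K<1}\ \prod_{i=1}^K g(y_i)^{w_i}\{1-g(y_i)\}^{1-w_i}\,dy. \tag{1}$$

By exchangeability, each of $J_1,\dots,J_K$ is the mean of a $[0,1]$-valued function of the word. The same is true of

$$\int_0^1 G(y)^i\{y-G(y)\}^j\,dy,\qquad i+j<K. \tag{2}$$

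Indeed, (2) is the probability that $i$ specified candidates have label one, $j$ others have label zero, and all of them outrank one further specified candidate.

## 3 Exact Ambiguity Without a Shape Restriction

For integers $N>K\ge1$, put

$$B_{K,N}=1+2\sum_{j=1}^K(-1)^j\cos^{2N}\frac{j\pi}{2(K+1)}.$$

Fitas (2026, Theorem 1) proves that $B_{K,N}$ is the $L^1[0,1]$ distance from $Nx^{N-1}$ to the polynomials of degree below $K$. It is therefore the largest gap in $J_N$ between profiles that agree in $J_1,\dots,J_K$.

**Theorem 3.1 (Whole pools leave the same ambiguity as their means).** *For all integers $N>K\ge1$,*

$$\max\bigl\{|J_N(\psi)-J_N(\varphi)|:\ \psi,\varphi\in\Psi_{\rm all},\ P_{\psi,K}=P_{\varphi,K}\bigr\}=B_{K,N}.$$

*The maximum is attained by $\{0,1\}$-valued step profiles.*

**Construction and mechanism.** The extremal profiles alternate between zero and one at Chebyshev nodes. They are chosen to match $K$ linear statistics, yet they match all $2^K$ word probabilities. This identity is equivalent to the universality of Uhrig's decoupling sequence in quantum control (Uhrig, 2007; Yang and Liu, 2008). Lemma A.1 gives a short proof in a form that also produces monotone examples.

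## 4 Horizons Under Bounded Sign Complexity

The profiles in Theorem 3.1 jump $K$ times. Bounding the number of oscillations changes the exponent.

**Theorem 4.1 (Superquadratic horizon).** *For every $r\ge0$ there is $c_r>0$ with the following property. For every $\varepsilon>0$ and all $K\ge K_0(r,\varepsilon)$, if $\psi,\varphi\in\Psi_r$ and*

$$\operatorname{TV}(P_{\psi,K},P_{\varphi,K})\le e^{-K},$$

*then $|J_N(\psi)-J_N(\varphi)|\le\varepsilon$ for all integers $N\le K$ and all real $N\in[K,K^{2+c_r}]$.*

No smoothness is assumed, and the cut points may be arbitrarily close to rank one. The next result shows that the conclusion cannot be obtained from the observed utility curve.

**Proposition 4.2 (Means stop at the quadratic horizon).** *For every $K\ge1$, two nondecreasing profiles have the same $J_1,\dots,J_K$ and differ in $J_N$ by at least $1/16$ for every $N\ge3(2K+1)^2$.*

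**Why joint labels help.** By (2), the pool law determines the integral of every polynomial $P(y,G)$ of degree below $K$ along the graph of $G$. Suppose $P$ is small on one graph and large near a point of another. Then the integral of $P^2$ distinguishes the two pool laws.

Polynomials in $y$ alone resolve distance $K^{-2}$ from the endpoint. Bounded sign complexity forces the graph to be convex or concave over a polynomially long range of scales. If that part is nearly straight, the transverse coordinate gives better resolution. If it is curved, tangent lines improve the resolution by a fixed factor at each of logarithmically many scales. Either case gains a power of $K$.

**Theorem 4.3 (A recovery hidden until breadth $O(K^4)$).** *Let $K\ge3$.*

*(a) There are nondecreasing step profiles with $P_{\psi_0,K}=P_{\psi_1,K}$ such that $J_N(\psi_0)\le1/3$ and $J_N(\psi_1)\ge0.95$ for every $N\ge18(K+1)^4$.*

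*(b) There are step profiles $\psi_0,\psi_1\in\Psi_2$ with $P_{\psi_0,K}=P_{\psi_1,K}$, both satisfying $J_2-J_1\ge0.06$ and $J_2-J_3\ge0.01$, such that for integer $N$,*

$$J_N(\psi_0)\le J_2(\psi_0)-0.01\quad(N\ge3),\qquad J_N(\psi_1)\ge J_2(\psi_1)+0.35\quad(N\ge N_0), \tag{3}$$

*where $N_0=18000(K+1)^4$.*

The graphs in part (a) are two polygons inscribed in the same parabola. Part (b) places them at the top of the decline profile of Anonymous (2027). Two sign changes are the fewest that permit a rise, a decline, and a recovery.

## 5 Minimax Horizons for Auditing

An audit observes the scores and labels of $K$ candidates on each of $m$ i.i.d. tasks. These data can simulate any adaptive score-and-label audit limited to $m$ tasks and $K$ candidates per task. Define

$$\mathcal R_{m,K,N}(\Psi)=\inf_{\widehat J}\ \sup\ \mathbb E\,|\widehat J-J_N(\psi)|,$$

where the supremum covers $\psi\in\Psi$, the task law, and the score CDFs.

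**Theorem 5.1 (Finite-sample horizons).** *Let $K,m\ge3$ and $d=\min\{K,\log m\}$. There is a universal constant $C$ such that the following hold for integer $N$.*

*(a) If $d\to\infty$ and $N=o(Kd)$, then $\mathcal R_{m,K,N}(\Psi_{\rm all})\to0$. If $N\ge CKd$, this risk is at least $1/4$.*

*(b) Fix $r\ge0$. If $d\to\infty$ and $N\le Kd^{1+c_r/2}$, then $\mathcal R_{m,K,N}(\Psi_r)\to0$. If $N\ge CKd^3$, this risk is at least $1/4$.*

*(c) Some pair in $\Psi_2$ satisfies the utility inequalities of Theorem 4.3(b) with $N_0=CKd^3$, and every test between its members has worst-case error at least $0.49$.*

For $N>K$, the estimators split each pool into order $d$ groups and label only the group winners. They use scores only to order candidates within a task.

## 6 Related Work

**Extrapolation and auditing.** Dorner et al. (2026) show that early Best-of-N accuracy need not determine its limit. Fitas (2026) computes the exact ambiguity left by the first $K$ means and notes that candidate-level observations can add information. Theorems 3.1 and 4.1 quantify that addition when ranks are unknown. Identification and estimation of pass@N under heterogeneous success probabilities are studied by Singh and Singh (2026) and in arXiv:2612.08876. Our lower bounds hold with no variation in difficulty. Sarkar and Baichoo (2026) study the cost of certifying whole curves. The upper bound in Theorem 5.1(a) is a standard polynomial-approximation argument, included for comparison.

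**Words and paths.** The probabilities (1) are the subsequence densities of a word limit (Hàn et al., 2021) and the signature coefficients of a path (Chen, 1958). The quadratic scale also appears in reconstruction from subsequences (Krasikov and Roditty, 1997). Hàn et al. show that finitely many densities determine a piecewise polynomial limit. We borrow the device of integrating a square from such forcibility arguments. Higher-order statistics also outperform means in trace reconstruction (Burudgunte et al., 2026), under a different observation model.

**Classical ingredients.** Proposition 4.2 is a version of the dual polynomial for OR (Špalek, 2008). Our treatment of raw scores follows the Ramsey argument for order invariance (Moran et al., 1985). We use the inequalities of Jackson, Markov, and Bernstein (DeVore and Lorentz, 1993), and discretize potentials as in Saff and Totik (1997).

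## 7 Limitations and Scope

We do not determine the exponent under bounded sign complexity: it lies between $2+c_r$ and $4$. Our $c_r$ is small and decreases exponentially in $r$, and we make no computational claim for the estimators.

The shared profile is essential in Theorem 4.1. If each task has a threshold profile drawn from one of the two measures in the proof of Proposition 4.2, the word laws coincide and the quadratic limit returns. The lower bounds remain valid in every larger model. Audits that use the text of a task or a parametric score model are outside our scope.

## 8 Conclusion

For a shared calibration profile, the value of keeping whole labeled pools depends on shape. With unrestricted oscillation, pools leave the same worst-case ambiguity as the observed curve. With bounded sign complexity, they determine the curve polynomially farther. Even then, no number of pools of size $K$ can exclude every recovery at breadth of order $K^4$.

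## REFERENCES

Anonymous. Best-of-N can recover after decline: Sharp reversals and audit complexity. Submitted to *ICLR*, 2027.

A. Burudgunte, P. Valiant, and H. Wang. Quasipolynomial trace reconstruction. *arXiv:2607.04073*, 2026.

K.-T. Chen. Integration of paths: A faithful representation of paths by noncommutative formal power series. *Transactions of the AMS*, 89, 1958.

R. DeVore and G. Lorentz. *Constructive Approximation*. Springer, 1993.

F. Dorner, Y. Chen, A. Cruz, and F. Yang. ROC-n-reroll: How verifier imperfection affects test-time scaling. In *ICLR*, 2026.

R. Fitas. The geometry of AI validation: From structural blindness to reusable audits. *arXiv:2608.21496*, 2026.

H. Hàn, M. Kiwi, and M. Pavez-Signé. Quasi-random words and limits of word sequences. *European Journal of Combinatorics*, 98, 2021.

I. Krasikov and Y. Roditty. On a reconstruction problem for sequences. *Journal of Combinatorial Theory A*, 77, 1997.

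S. Moran, M. Snir, and U. Manber. Applications of Ramsey's theorem to decision tree complexity. *Journal of the ACM*, 32, 1985.

E. Saff and V. Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.

S. Sarkar and S. Baichoo. Cheap to draw, expensive to trust: Certifying test-time scaling curves. *arXiv:2609.40190*, 2026.

P. Singh and P. Singh. What fixed-rollout pass@k evaluations can identify. *arXiv:2609.09245*, 2026.

R. Špalek. A dual polynomial for OR. *arXiv:0803.4516*, 2008.

Statistical limits and adaptive estimation of pass@N. *arXiv:2612.08876*, 2026.

G. Uhrig. Keeping a quantum bit alive by optimized π-pulse sequences. *Physical Review Letters*, 98:100504, 2007.

W. Yang and R.-B. Liu. Universality of Uhrig dynamical decoupling for suppressing qubit pure dephasing and relaxation. *Physical Review Letters*, 101:180403, 2008.

## A Proofs for Indistinguishable Profiles

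Let $\mathcal T_K$ be the algebra of real polynomials in noncommuting letters $e_0,e_1$, modulo words longer than $K$. The signature of a polygonal path with increments $(a_j,b_j)$ is the ordered product $\prod_j\exp(a_je_0+b_je_1)$. Concatenation multiplies signatures, and reversal inverts them.

For a step profile and $k\le K$, (1) shows that $P_{\psi,k}(w)$ is $k!$ times the coefficient of $w$ in the signature of the path $(y-G(y),G(y))$. Equal signatures therefore give equal word laws.

**Lemma A.1 (Closing lemma).** *Suppose $A(\theta)\in\mathcal T_K$ has constant term one and $A(-\theta)=A(\theta)^{-1}$. Suppose each coefficient of a word of length $k$ is a trigonometric polynomial of degree at most $bk$. For every integer $M>bK$ and every $\theta$,*

$$\Pi(\theta):=\prod_{j=0}^{M-1}A(\theta+2\pi j/M)=1.$$

*Proof.* At $\theta=\pi/M$, factors $j$ and $M-1-j$ are mutually inverse. A middle factor, if present, satisfies $A(\pi)^2=1$, so it equals one because $1+A(\pi)$ is invertible. Thus $\Pi(\pi/M)=1$. Also,

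$$\Pi(\theta+2\pi/M)=A(\theta)^{-1}\Pi(\theta)A(\theta).$$

If $\Pi\not\equiv1$, let $k\le K$ be the least word length occurring in $\Pi-1$. Conjugation does not change the coefficients at this length, so they have period $2\pi/M$. They have degree at most $bk<M$ and hence are constant. They vanish at $\pi/M$, a contradiction. □

*Proof of Theorem 3.1.* Equal word laws give equal $J_1,\dots,J_K$, so the upper bound follows from the cited result of Fitas.

Put $M=K+1$ and $y(\phi)=\sin^2(\phi/2)$. As $\phi$ runs through $[\theta-\pi/M,\theta+\pi/M]$, move by $dy(\phi)$ in direction $e_1$ when $|\phi-\theta|<\pi/(2M)$, and in direction $e_0$ otherwise. Let $A(\theta)$ be the signature of this three-segment path. Since $y$ is even and has degree one, Lemma A.1 applies with $b=1$.

Take $\theta=\pi/(2M)$. Moving an initial segment to the end only conjugates the signature. Hence the path over $\phi\in[0,2\pi]$ that uses $e_1$ exactly when $\sin M\phi>0$ has signature one. Its first half is the path of

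$$g_+(y(\phi))=\mathbf 1\{\sin M\phi>0\},\qquad 0\le\phi\le\pi,$$

and its second half reverses the path of $g_-=1-g_+$. These profiles therefore have equal word laws. With $x_j=\cos^2(j\pi/2M)$, their utility gap is $\sum_{j=0}^{K}(-1)^j(x_j^N-x_{j+1}^N)=B_{K,N}$. □

**Lemma A.2 (Monotone pair).** *For $n\ge4$ there are nonincreasing step functions $g_0,g_1:[0,1]\to[0,1]$ with equal word laws at every length below $n$, such that $g_0\le1/3$ and $g_1=1$ on $[0,1/(6n^4)]$.*

*Proof.* Put $u_j=\sin^2(\pi j/6n)$ and $\Delta=u_{3n-1}^2-u_1^2\le1$. Consider the parabola

$$y=\frac{u^2-u_1^2}{\Delta},\qquad G=\frac{(u_1+u_2)(u-u_1)}{\Delta},\qquad u=\sin^2\frac\theta2 .$$

Let $A(\theta)$ be the signature of the chord from parameter $\theta-\pi/2n$ to $\theta+\pi/2n$, in coordinates $(y-G,G)$. Lemma A.1 applies in $\mathcal T_{n-1}$ with $b=2$ and $M=2n$. So the closed polygon with vertices $u_1,u_4,\dots,u_{6n+1}$ has signature one.

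Since $u_j=u_{6n-j}=u_{-j}$, the polygons with vertex indices

$$(1,4,7,\dots,3n-2,3n-1)\qquad\text{and}\qquad(1,2,5,\dots,3n-1)$$

have equal signatures. Let $g_0$ and $g_1$ be their respective slopes $dG/dy$. The chord from $u_i$ to $u_j$ has slope $(u_1+u_2)/(u_i+u_j)$, so both functions are nonincreasing and at most one.

With $c=\cos^2(\pi/6n)\ge0.98$, we have $u_2=4cu_1$ and $u_4=16c(2c-1)^2u_1\ge14u_1$. Hence $g_0\le5/15$. The first chord of $g_1$ has slope one and horizontal length at least $u_2^2-u_1^2\ge14u_1^2\ge14/(3n)^4\ge1/(6n^4)$. □

**Planting a pair.** Suppose two functions have equal word laws at all lengths below $n$. Form two profiles by using $\alpha+\beta g(y/Y)$ on $y\le Y$ and a common background elsewhere, where $\alpha,\beta\ge0$ and $\alpha+\beta\le1$.

Condition on the number $k$ of candidates in $[0,Y]$. Their word is a $k$-word of $g$ passed through a fixed label channel. The conditional laws thus agree when $k<n$. The planted profiles have equal $K$-word laws if $K<n$, and in general

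$$\operatorname{TV}\le\mathbb P\{\operatorname{Bin}(K,Y)\ge n\}\le(eKY/n)^n. \tag{4}$$

*Proof of Theorem 4.3.* Apply Lemma A.2 with $n=K+1$. Part (a) follows from $1-e^{-3}>0.95$.

For (b), use background levels $0.1,0.9,0.2$ with cuts at $x=0.4$ and $x=0.75$. Its curve is

$$J_N^0=0.2-0.8(0.4)^N+0.7(0.75)^N.$$

Thus $J_1^0=0.405$ and $J_2^0=0.46575$. For integers $N\ge3$ we have $J_N^0\le0.4442$, and for $N\ge16$ we have $J_N^0\le0.208$.

Plant the pair with $\alpha=0.2$, $\beta=0.7$, and any $Y\le10^{-3}$. Both profiles lie in $\Psi_2$. Planting raises $J_N$ by an amount between zero and $0.7NY$, which preserves the two early margins. For $\psi_0$ the increase is at most $(0.7/3)\min\{1,NY\}$. Treating $N\le15$ and $N\ge16$ separately gives $J_N(\psi_0)\le0.45$ for all $N\ge3$.

Finally, $J_2(\psi_1)\le0.468$, while $J_N(\psi_1)\ge0.9(1-e^{-3})>0.85$ for $N\ge18n^4/Y$. Take $Y=10^{-3}$. □

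*Proof of Proposition 4.2.* Let $M=2K+1$ and

$$f(\theta)=\left(\frac{\sin((K+1)\theta/2)}{(K+1)\sin(\theta/2)}\right)^2,\qquad \mu=\sum_{j=1-M}^{M}(-1)^jf(\pi j/M)\,\delta_{\cos^2(\pi j/2M)}.$$

The alternating sum over these nodes annihilates trigonometric polynomials of degree below $M$. As $f$ has degree $K$, the measure $\mu$ annihilates polynomials of degree at most $K$.

We have $f(0)=1$ and $f(\pi j/M)\le4/j^2$. The positive and negative parts of $\mu$ therefore have equal mass below eight. Normalize them to probability measures $\mu_\pm$. Their CDFs are profiles with $J_N=1-\int x^Nd\mu_\pm$, which agree for $N\le K$. The measure $\mu_+$ has an atom of size at least $1/8$ at one, while $\mu_-$ is supported in $[0,1-M^{-2}]$. For $N\ge3M^2$, the gap is at least $1/8-e^{-3}>1/16$. □

## B Proof of the Superquadratic Horizon

Fix $r$. Throughout, $\delta>0$ is sufficiently small in terms of $r$, and $\Lambda=\log(1/\delta)$. Constants $C$ may depend on $r$. For profiles $\psi_1,\psi_2$, let $\Gamma_i$ be the graph of $G_i$.

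**Proposition B.1.** *There is $c=c(r)\in(0,1/8)$ such that, if $\psi_1,\psi_2\in\Psi_r$, $K\ge\delta^{-1/2+c}$, and $\operatorname{TV}(P_{\psi_1,K},P_{\psi_2,K})\le e^{-K}$, then $|G_1-G_2|\le3\delta$ on $[0,\delta\Lambda]$.*

*Proof of Theorem 4.1.* Take $c_r=c$. For integer $N\le K$, the gap is at most $e^{-K}$. For $K\le N\le K^{2+c}$, put $\delta=\varepsilon/(4N)$. Proposition B.1 applies for large $K$ because $(2+c)(1/2-c)<1$. Integration by parts gives

$$J_N=N(N-1)\int_0^1G(y)(1-y)^{N-2}\,dy.$$

The interval $[0,\delta\Lambda]$ contributes at most $3\delta N=3\varepsilon/4$ to the gap. The remainder tends to zero uniformly, because $|G_1-G_2|\le y$ and $N\delta\Lambda\to\infty$. □

The rest of this section proves Proposition B.1.

### B.1 Separating polynomials

Call a real polynomial in $(y,G)$ *tame of degree $D$* if its degree is at most $D$ and its absolute coefficient sum is at most $\delta^{-2D}$. It is then bounded by $\delta^{-2D}$ on the unit square. Products of tame polynomials are tame, with degrees added.

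A point $p$ is *separated from* $\Gamma_i$ if some tame polynomial $P$ of degree $D\le\delta^{-1/2+2c}$ satisfies $|P|\le\delta^3$ on $\Gamma_i$ and $|P|\ge1/8$ within distance $\delta^4$ of $p$.

**Lemma B.2.** *Under the hypotheses of Proposition B.1, no point of either graph is separated from the other.*

*Proof.* Otherwise $\int P^2dy$ is at least $\delta^4/128$ on one graph and at most $\delta^6$ on the other. Expand $P^2$ in $G$ and $y-G$. Since $2D<K$, (2) bounds the difference of the integrals by $e^{-K}4^D\delta^{-4D}$. This is less than $\delta^6$ because $K\ge\delta^{-1/2+c}$, a contradiction. □

**Lemma B.3 (Peaks).** *Let $I$ be an interval of length $\ell$, and let $x_0\in I$ lie within $\rho$ of an endpoint. For $0<\omega\le\rho\le\ell$ and $T\ge1$, there is a polynomial $q$ of degree at most $CT\sqrt{\ell\rho}/\omega$ such that $q(x_0)=1$, $|q|\le1$ on $I$, and $|q(x)|\le e^{-T}$ for $x\in I$ with $|x-x_0|\ge\omega$.*

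*Proof.* Rescale and reflect so that $I=[0,1]$ and $x_0\le\rho$. With $x=\sin^2\theta$, the function $\min\{1,|x-x_0|/\omega\}$ has Lipschitz constant at most $C\sqrt\rho/\omega$ in $\theta$. Jackson's theorem gives a polynomial $f(x)$ of degree at most $C\sqrt\rho/\omega$ within $1/4$ of it. Take $q=\{1-(f-f(x_0))^2/4\}^{\lceil16T\rceil}$. □

We call $q$ a peak of *width* $\omega$ and *strength* $T$. Every peak below has degree at most $\delta^{-1/2}$, is taken on a bounded interval of length at least $\delta$, and is evaluated at an affine form with bounded coefficients. Bernstein's growth inequality shows that it is tame. Together with Markov's inequality, it also shows that the peak is at least $1/2$ within $C\delta^4$ of its center.

### B.2 A majorant for tangent lines

For $\gamma\ge1$ and $L>1$, define $k_\gamma(x)=x\int_1^x(u^\gamma-1)u^{-2}du$ and

$$\mathcal K(x)=\begin{cases}1-x,&0\le x\le1,\\ k_\gamma(x),&1<x\le L,\\ k_\gamma(x)+2x,&x>L.\end{cases}$$

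**Lemma B.4.** *There are absolute constants $\gamma\in(1,2)$ and $L>1$, and a continuous function $\chi$ on $[0,\infty)$, such that $\chi(0)>0$, $|\chi(w)|\le C/(1+w^2)$, and*

$$\kappa(x):=-\int_0^\infty\log|1-x/w^2|\,\chi(w)\,dw\ \ge\ \log\mathcal K(x)\qquad(x\ge0).$$

*Proof.* We first arrange that

$$\int_0^\infty x^{-3/2}\log\mathcal K(x)\,dx<0. \tag{5}$$

Recall that $\int_0^\infty x^{-3/2}\log|1-x|\,dx=0$. For $x=e^s>1$,

$$\frac{k_1(x)}{x-1}=\frac{s}{1-e^{-s}}-1\le s\Bigl(\frac12+\frac s{12}\Bigr).$$

Under the probability density $x^{-3/2}/2$ on $(1,\infty)$, the variable $s$ is exponential with mean two. By Jensen's inequality, the expected logarithm of the right side is at most $\log2-\gamma_E+\log(2/3)<0$, where $\gamma_E>0.57$ is Euler's constant. Dominated convergence gives (5) for $\gamma>1$ close to one and $L$ large.

Choose a continuous $\kappa_0\ge\log\mathcal K$ that vanishes near zero, equals $3\log(1+x)$ for large $x$, and still has negative integral against $x^{-3/2}$. Consider the span of the functions $\log(1+tx)$, $t>0$, in the norm $\sup_{x>0}|f(x)|/\log(1+x)$. Finite differences in $t$ show that its closure contains every positive power of $x/(1+x)$. By Weierstrass's theorem, the closure contains $\kappa_0$.

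Approximate $\kappa_0+\eta\log(1+x)$ within a small $\eta$ in this norm. This gives a finite sum

$$\kappa(x)=\sum_j\lambda_j\log(1+x/\beta_j^2)\ge\kappa_0(x),\qquad \beta_j>0,$$

with $2\pi\sum_j\lambda_j/\beta_j=\int_0^\infty x^{-3/2}\kappa(x)\,dx<0$. The Poisson formula gives

$$\log(1+x/\beta^2)=\int_0^\infty\log|1-x/w^2|\,\frac{2\beta\,dw}{\pi(w^2+\beta^2)}\qquad(x\ge0).$$

Hence $\chi(w)=-\sum_j2\lambda_j\beta_j/\{\pi(w^2+\beta_j^2)\}$ has the required properties. □

### B.3 A long convex stretch

Put $E=43/(1-1/\gamma)$ and $\alpha_i=E^{i-r-1}/4$ for $0\le i\le r+1$. One of the $r+1$ intervals $(\delta^{1-\alpha_i},\delta^{1-\alpha_{i+1}})$ contains no cut point of $g_1$. Write it as $(\delta R,\delta R^E)$, so that

$$R\ge\delta^{-\alpha_0},\qquad \delta R^E\le\delta^{3/4}.$$

In particular, $R$ exceeds every fixed power of $\Lambda$. After complementing both profiles if necessary, assume $g_1$ is nondecreasing on this interval.

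Set $y_*=\delta R$, $a_0=\delta R^{40}$, $b=\delta R^E/2$, and $t=y-y_*$. For $t>0$, define

$$h(t)=t\,g_1(y_*+t)-\{G_1(y_*+t)-G_1(y_*)\}.$$

Then $|h(t)|\le t$, and $h$ is nonnegative and nondecreasing on $(0,b]$. For $0<a\le b$, introduce the affine form

$$v_a(y,G)=G-G_1(y_*)-g_1(y_*+a)(y-y_*).$$

On the triangle $0\le G\le y\le y_*$ we have $|v_a|\le2y_*$. The derivative of $\{G_1(y_*+t)-G_1(y_*)\}/t$ is $h(t)/t^2$ almost everywhere. So on $\Gamma_1$, for $t>0$,

$$v_a+h(a)=t\int_a^t\frac{h(u)-h(a)}{u^2}\,du. \tag{6}$$

In particular,

$$0\le v_a+h(a)\le h(a)(1-t/a)\qquad(0\le t\le a). \tag{7}$$

### B.4 The flat case

Suppose some $a\in[a_0,b]$ satisfies $h(a)\le H:=\delta(a/\delta)^{3/4}$. Then $H\ge\delta R^{30}$ and $H/a\le R^{-10}$. Write $v=v_a$. By (7), $v\in[-H,2y_*]$ on $\Gamma_1\cap\{y\le a\}$.

**Both graphs stay in one strip.** We claim that $v\in I:=[-2H,3y_*]$ on $\Gamma_2\cap\{y\le a/2\}$. Otherwise, by continuity, some point $p$ there has $v(p)$ at an endpoint of $I$.

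Take a peak in $v$ on $I$ at that endpoint, with width $y_*$ and strength $3\Lambda$. Its degree is $D_1\le C\Lambda\sqrt{H/y_*}$. Multiply it by a peak in $y$ on $[0,1]$ at $y_p$, with width $a/2$ and strength $(2D_1+3)\Lambda$. The first factor makes the product at most $\delta^3$ on $\Gamma_1\cap\{y\le a\}$, and the second does so on the rest of $\Gamma_1$. The total degree is at most $C\Lambda^2\delta^{-1/2}R^{-5}$. For $c\le\alpha_0/4$, this contradicts Lemma B.2.

**Few levels are visited for long.** Put $\omega=\delta/R^2$ and

$$V_i(s)=\{y\in[0,a/2]:\ |v(y,G_i(y))-s|\le\omega\}.$$

Each $V_i(s)$ has at most $2r+2$ components, since $G_i$ has at most $r+1$ convex or concave pieces. Call $s$ *exceptional* if $\int_{V_i(s)}dy/(y+\delta)>1/R$ for some $i$. By Fubini's theorem, the exceptional levels have measure at most $4\omega\Lambda R<\delta$.

**A discrepancy must occur at an exceptional level.** Let $p$ lie on one graph, and let $\Gamma_i$ be the other. Suppose that $y_p\le\delta\Lambda$, that $|G_1(y_p)-G_2(y_p)|\ge\delta$, and that $s=v(p)$ is not exceptional.

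Along a graph, $v$ is $1$-Lipschitz in $y$. Thus $V_i(s)$ has distance at least $\delta/2$ from $y_p$. Let $z_1,z_2,\dots$ be the left endpoints of its components, ordered by increasing $|z_k-y_p|$. The $k$th component has length at most

$$2(z_k+\delta)/R\le R^{-1/2}|z_k-y_p|.$$

Put $f_k(y)=(y-z_k)/(y_p-z_k)$. On the $k$th component, $|f_k|\le R^{-1/2}$. There also $|f_l|\le3$ for $l>k$, and $|f_l|\le2/\delta$ for $l<k$. With $\lambda=\lceil20/\alpha_0\rceil$, define

$$Q=\prod_kf_k^{\lambda^k}.$$

This polynomial is tame of degree at most $C$, and it is at least $1/2$ within $\delta^4$ of $y_p$. On the $k$th component, $|Q|\le C\delta^{8\lambda^{k-1}}\le\delta^3$.

Multiply $Q$ by a peak in $v$ on $I$ at $s$, with width $\omega$ and strength $\Lambda^2$. The product is at most $\delta^3$ on $\Gamma_i\cap\{y\le a/2\}$. Since $|s|\le2y_*$, its degree is $D_2\le C\Lambda^2\sqrt{Hy_*}/\omega$. A final peak in $y$ at $y_p$, with width $a/4$ and strength $(2D_2+3)\Lambda$, extends the bound to all of $\Gamma_i$. The total degree is at most

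$$C\Lambda^3\frac{\sqrt{Hy_*}}{\omega\sqrt a}\le C\Lambda^3\delta^{-1/2}R^{-5/2}.$$

This again contradicts Lemma B.2.

Now consider any subinterval of $[0,\delta\Lambda]$ on which $|G_1-G_2|\ge\delta$. Along each graph, $v$ takes only exceptional values there, so its range is an interval of length below $\delta$. The difference of the two values of $v$ is $G_1-G_2$, which vanishes at zero. Hence $|G_1-G_2|\le3\delta$ on $[0,\delta\Lambda]$.

### B.5 The curved case

Suppose instead that

$$h(a)>\delta(a/\delta)^{3/4}\qquad\text{for every }a\in[a_0,b]. \tag{8}$$

Assume that $p\in\Gamma_2$ has $y_p\le\delta\Lambda$ and $|G_1(y_p)-G_2(y_p)|\ge\delta$. We will separate $p$ from $\Gamma_1$.

**Many scales have controlled tangents.** Call $a\in[a_0,b)$ *good* if $|h(u)|\le h(a)(u/a)^\gamma$ for all $u\in[a,1-y_*]$. Apply the rising sun inequality to the nondecreasing function $\log h(e^x)$ on $[\log a_0,\log b]$, after raising its final value to $\log b$. Because $|h(u)|\le u$, this also controls $u\ge b$. The scales that are not good have logarithmic measure at most $\gamma^{-1}\log(b/\delta)$. So the good scales below $b/L$ have logarithmic measure at least

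$$(1-1/\gamma)\log(b/\delta)-40\log R-\log L\ge\log R.$$

Choose $n=\lfloor(\log R)/3\rfloor$ of them, $a_1>\dots>a_n$, with $a_i\ge4a_{i+1}$. Put $w_i=\sqrt{a_i}$ and $\ell_i=1+v_{a_i}/h(a_i)$. Equations (6) and (7) and Lemma B.4 give

$$|\ell_i|\le\mathcal K(t/a_i)\le e^{\kappa(t/a_i)}\qquad\text{on }\Gamma_1\cap\{t\ge0\}. \tag{9}$$

**Each tangent increases the density of zeros near the endpoint.** Fix constants $\eta,\chi_0,M_0>0$ with $\chi\ge\chi_0$ on $[0,\eta]$ and $|\chi(w)|\le M_0/(1+w^2)$. Set $\epsilon_0=\min\{1/\chi_0,\eta^2/(16M_0)\}$ and $c_0=\epsilon_0\chi_0\le1$. Define

$$\tau=\delta^{-1/2}\Lambda^4,\qquad \tau_i=(1+c_0)^{i-n}\tau\quad(0\le i\le n),\qquad \nu_i=\lceil\epsilon_0\tau_iw_i\rceil\quad(1\le i\le n).$$

Since $\tau_iw_i\ge\tau w_n\ge R^{20}$, we have $\nu_i\le2\epsilon_0\tau_iw_i$. On $(0,1)$, consider the density

$$\sigma(w)=\frac{\tau_0}{\sqrt{1-w^2}}+\sum_{i=1}^n\frac{\nu_i}{w_i}\,\chi(w/w_i).$$

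For a given $w$, let $j$ count the indices with $w\le\eta w_i$. The first term and the terms with $i\le j$ sum to at least $\tau_0+c_0\sum_{1\le i\le j}\tau_i\ge\tau_j$. For $i=j+1+l$ we have $w/w_i>\eta2^l$. The remaining terms therefore have absolute sum at most

$$\sum_{l\ge0}\frac{2\epsilon_0\,2^{l+1}\tau_jM_0}{\eta^24^l}\le\frac{\tau_j}2.$$

Thus $0<\sigma(w)\le C\tau/\sqrt{1-w^2}$, and $\sigma\ge\tau/2$ on $(0,\sqrt{y_*}]$. Moreover, with $c_1=\frac13\log(1+c_0)$,

$$\int_0^1\sigma+\sum_i\nu_i\le C(\tau_0+\tau\sqrt b)\le C\tau\,(R^{-c_1}+\delta^{3/8}). \tag{10}$$

**The potential.** Let $\Phi(t)=\int_0^1\log|1-t/w^2|\,\sigma(w)\,dw$. For $t\in[0,1]$, the arcsine term of $\sigma$ contributes zero. Extending the other terms to $w>1$ changes the integral by at most $C\sum_i\nu_iw_i\le C\tau b\le1$. Hence (9) gives

$$\Phi(t)+\sum_i\nu_i\log|\ell_i|\le1\qquad\text{on }\Gamma_1\cap\{t\ge0\}. \tag{11}$$

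Put $t_p=y_p-y_*$. The function $\Phi$ is decreasing on $[-y_*,0]$, and the bounds on $\sigma$ give

$$\Phi(t_p)\ge\frac\tau2\sqrt{y_*}\log\frac32\ge\frac15\sqrt R\,\Lambda^4,\qquad \Phi(-y_*)-\Phi(t_p)\le\frac{C\delta\Lambda\tau}{\sqrt{y_*}}\le1. \tag{12}$$

**Discretization.** Define $u_k$ by $\int_0^{\sqrt{u_k}}\sigma=k$ for the integers $1\le k\le\int_0^1\sigma$. Let

$$q(t)=\prod_k\frac{t-u_k}{t_p-u_k}.$$

For $t\in[-y_*,1]$, the function $u\mapsto\log\max\{|t-u|,\delta^4\}$ has supremum norm and total variation $O(\Lambda)$ on $[0,1]$. Its sum over the nodes is therefore within $O(\Lambda)$ of its integral against the image of $\sigma(w)dw$ under $u=w^2$. That measure gives mass at most $C\tau\sqrt s$ to an interval of length $s$. So removing the truncation changes the integral by at most $C\tau\delta^2$. At $t_p$ the truncation has no effect. Consequently,

$$\log|q(t)|\le\Phi(t)-\Phi(t_p)+C\Lambda\qquad(-y_*\le t\le1). \tag{13}$$

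Let $W=q(y-y_*)\prod_i\ell_i^{\nu_i}$. It is tame, with degree bounded by (10). Within distance $\delta^4$ of the triangle $0\le G\le y\le y_*$, (8) yields

$$\sum_i\nu_i|\ell_i-1|\le C\Lambda^4R\sum_i(a_i/\delta)^{-1/4}\le C\Lambda^4R^{-9}.$$

The zeros of $q$ are at distance at least $\delta$ from $t_p$. It follows that $|W|\ge1/2$ within $\delta^4$ of $p$. By (11)–(13), on $\Gamma_1$,

$$|W|\le e^{C\Lambda}\quad(y\le y_*),\qquad |W|\le e^{C\Lambda-\sqrt R\Lambda^4/5}\quad(y\ge y_*). \tag{14}$$

**Completing the separation.** Every point of $\Gamma_1$ differs from $p$ by at least $\delta/4$ in one of the coordinates $G$ and $y-G$. Otherwise the Lipschitz property would give $|G_1(y_p)-G_2(y_p)|<3\delta/4$.

In each coordinate, take a peak on $[0,y_*]$ centered at $p$, with width $\delta/4$ and strength $\Lambda^2$. Both centers lie in $[0,\delta\Lambda]$, so the degrees are at most $C\Lambda^{5/2}\sqrt R$. On $\Gamma_1$, the product of the two peaks is at most $e^{-\Lambda^2}$ for $y\le y_*$, and at most $\exp(C\Lambda^{7/2}\sqrt R)$ everywhere.

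By (14), multiplying this product by $W$ gives a polynomial bounded by $\delta^3$ on $\Gamma_1$. It is at least $1/8$ within $\delta^4$ of $p$. By (10), its degree is at most $\delta^{-1/2+2c}$ for $c=\alpha_0c_1/4$. This contradicts Lemma B.2, so no such $p$ exists. The same $c$ works in the flat case, and Proposition B.1 follows. □

## C Proofs of the Minimax Horizons

**Lemma C.1 (Raw scores).** *Let $\psi_0,\psi_1$ be step profiles, let $T$ be a $[0,1]$-valued statistic of the audit data, and let $\eta>0$. There are a task law and continuous score CDFs for which*

$$|\mathbb E_{\psi_1}T-\mathbb E_{\psi_0}T|\le m\operatorname{TV}(P_{\psi_0,K},P_{\psi_1,K})+\eta.$$

*Proof.* Consider a set of $mK$ positive integers, an assignment $\pi$ of their order positions to the entries of the data array, and a label array $w$. Record the mean of $T$ when each score equals its assigned integer plus an independent uniform variable on $[0,1]$. Rounding these finitely many means colors the $mK$-sets with finitely many colors. By Ramsey's theorem, there is an infinite set $\mathcal S$ on whose $mK$-subsets every such mean is within $\eta/4$ of a fixed function $T^*(\pi,w)\in[0,1]$.

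Let the task $z$ be uniform on $\{1,\dots,Q\}$, and divide the rank interval into $Q$ equal cells. For task $z$, map the $j$th cell increasingly and affinely onto $[s,s+1)$, where $s$ is element number $(z-1)Q+j$ of $\mathcal S$.

With probability tending to one as $Q\to\infty$, the sampled tasks are distinct, no two candidates of a task share a cell, and no occupied cell contains a jump of either profile. On this event, the fractional parts of the scores are independent and uniform given the cells and labels. The conditional mean of $T$ is then within $\eta/4$ of $T^*(\pi,w)$.

When the tasks are distinct, $(\pi,w)$ is obtained from the $m$ words by shuffles that do not depend on the profile. Taking $Q$ large proves the bound. □

*Lower bounds in Theorem 5.1.* Put $n=\max\{4,\lceil d\rceil+1\}$ and $Y=10^{-3}\min\{1,n/K\}$. Plant a pair whose word laws agree below length $n$. If $n>K$, the planted word laws are equal. Otherwise $n>\log m$, and (4) gives $m\operatorname{TV}\le m(e/1000)^n<10^{-3}$. By Lemma C.1, for any $[0,1]$-valued statistic there is a task law under which its two expectations differ by at most $0.01$. Clipping an estimator to $[0,1]$ does not increase its risk.

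For (a), plant the pair $g_\pm$ of Theorem 3.1 with $M=n$, using $\alpha=0$, $\beta=1$, and background zero. These functions equal one and zero, respectively, on $(0,n^{-2})$. Their utility gap is at least $0.9$ for $N\ge3n^2/Y$, and $3n^2/Y=O(Kd)$.

For (b), plant the pair of Lemma A.2 in the same way. Both profiles are monotone. Their gap is at least $0.95-1/3>0.6$ for $N\ge18n^4/Y$, and $18n^4/Y=O(Kd^3)$. In both cases, one of the two absolute biases exceeds $1/4$.

For (c), use the planting in the proof of Theorem 4.3(b) with the present $n$ and $Y$. The two error probabilities of any test then sum to at least $0.99$ for some task law. □

*Upper bounds in Theorem 5.1.* For $N\le K$, average the labels of $m$ independent $N$-way winners. For $N>K$, put $k=\lfloor d/40\rfloor$ and $n=\lfloor K/k\rfloor$. In each task, form $k$ disjoint groups of size $n$ and keep their winners. These winners form a pool with shared profile $\widetilde\psi(x)=\psi(x^{1/n})$, which belongs to the same class as $\psi$. Moreover,

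$$J_N(\psi)=J_\lambda(\widetilde\psi),\qquad k\le\lambda:=N/n\le2Nk/K.$$

The empirical law of the $k$-words has expected total variation error at most $\sqrt{2^k/m}$. Choose a profile $\widehat\psi$ in the class whose word law is within $m^{-1/4}$ of the empirical law, if one exists, and report $J_\lambda(\widehat\psi)$. Otherwise report zero. With probability tending to one, $\widetilde\psi$ qualifies, and then

$$\operatorname{TV}(P_{\widehat\psi,k},P_{\widetilde\psi,k})\le2m^{-1/4}\le2e^{-10k}.$$

In (b), $\lambda\le2kd^{1+c_r/2}\le k^{2+c_r}$ for large $d$, so Theorem 4.1 applies.

In (a), $\lambda=o(k^2)$. Since $|\partial_\lambda J_\lambda|\le1/\lambda$, we may round $\lambda$ up to an integer above $k$ at a cost of $O(1/k)$. The construction in Theorem 3.1 gives

$$B_{k,\lambda}=\int_0^\pi\lambda\cos^{2\lambda-1}(\phi/2)\sin(\phi/2)\,\operatorname{sgn}\sin((k+1)\phi)\,d\phi\le\frac{\pi\sqrt\lambda}{k+1}.$$

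The inequality follows by integration by parts, because the density is unimodal, vanishes at both ends, and is at most $\sqrt\lambda$.

A best $L^1$ approximation of degree below $k$ to $\lambda x^{\lambda-1}$ has $L^1$ norm at most two. The Markov and Bernstein inequalities bound its absolute coefficient sum by $Ce^{3k}$. Therefore

$$|J_\lambda(\widehat\psi)-J_\lambda(\widetilde\psi)|\le B_{k,\lambda}+Ce^{-7k}\longrightarrow0.$$

The loss is bounded, so both risks tend to zero. □
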